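\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\G{\mathbb{G}}
\def\F{\mathbb{F}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cH{\mathcal{H}}
\def\BV{\mathcal{BV}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Doubly Conditional Reflected BSDEs beyond the Mokobodzki Condition and under Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
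\maketitle

\begin{abstract}
We consider backward stochastic differential equations (BSDEs) with a Lipschitz driver whose solution is kept between two continuous barriers in conditional mean, given a subfiltration of the Brownian filtration. For any subfiltration, $L^p$ data with $p>1$, and barriers that may touch, we prove that a solution with $(Y,Z)\in\cS^p\times\cH^p$ exists if and only if the barriers satisfy a finite energy condition. This condition is strictly weaker than Mokobodzki's. The solution is unique, and its reflection term is Lipschitz in total variation with respect to the terminal value and the driver. In contrast with classical reflection, bounded and uniformly separated barriers may admit no solution. Finally, we let the two barriers be observed through two different, arbitrary subfiltrations. We prove well-posedness for square integrable data when an It\^o process stays uniformly inside the barriers and its distances to them satisfy a conditional maximal bound.
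\end{abstract}

\textbf{MSC-classification}: 60H10

\section{Introduction}

The theory of reflected BSDEs began with El Karoui et al.\ \cite{EKPPQ}. Its two-barrier version, due to Cvitani\'c and Karatzas \cite{CK}, asks for a solution of
\begin{equation*}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdB_s+K_T-K_t,\qquad L_t\le Y_t\le U_t,
\end{equation*}
where $K=K^+-K^-$ acts only when $Y$ meets a barrier. Square integrability of $K^\pm$ is tied to the Mokobodzki condition, namely that a difference of two square integrable nonnegative supermartingales lies between $L$ and $U$. Quantitative characterizations of this condition are given in \cite{PZ,KR}. Hamad\`ene and Hassani \cite{HH} showed that it can be dropped when $L<U$, if no moments are required of $Z$ and $K^\pm$. For general filtrations, see \cite{K15,K18,To}.

Briand, Elie and Hu \cite{BEH} replaced the pathwise constraint by a constraint in mean, with a deterministic $K$; two such constraints are treated in \cite{FS,L24}. Hu, Huang and Li \cite{HHL} connected the two theories by constraining $\E[Y_t|\cG_t]$ for a subfiltration $\G=\{\cG_t\}$ to which $K$ is adapted. A penalization scheme for their equation appears in \cite{L25}. A different model, with a pathwise obstacle depending on $\E[Y_t|\cG_t]$, is studied in \cite{L26b}.

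Our starting point is the work of Li \cite{Li} on the constraint
\[
\E[L_t|\cG_t]\le\E[Y_t|\cG_t]\le\E[U_t|\cG_t].
\]
Its main result, \cite[Theorem 3.9]{Li}, gives a unique solution for Lipschitz drivers under four hypotheses: the data are square integrable, $\G$ is right-continuous and quasi-left-continuous, $U-L$ is bounded away from zero, and the Mokobodzki condition holds. The appendix of \cite{Li} dispenses with the regularity of $\G$, but requires It\^o barriers, higher moments, and a driver that is bounded in $z$ or independent of it.

The main result of the present paper, Theorem \ref{main}, relaxes all four hypotheses. It holds for $L^p$ data with any $p>1$, for any subfiltration, and without separation of the barriers. The Mokobodzki condition is replaced by a strictly weaker finite energy condition, which is necessary and sufficient for a solution with $(Y,Z)\in\cS^p\times\cH^p$. The theorem also determines exactly when $K^\pm_T\in L^p$.

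The usual $L^p$ method does not apply here. It\^o's formula for the difference of two solutions produces the term $\int|\hat Y|^{p-1}\sgn(\hat Y)d\hat K$, and the conditional Skorokhod conditions give the sign of its expectation only when $p=2$. We estimate the total variation of $\hat K$ instead, by a stochastic version of the familiar $L^1$-contraction property of obstacle problems. This lets us run a fixed point argument on differences of solutions, even when $K^\pm$ have no moments. For the projected equation with a given driver we rely on an existence theorem of Klimsiak \cite{K15,K18}.

In view of \cite{HH}, one might expect separated barriers always to admit a solution if $Z$ is only required to be pathwise square integrable. We prove this for $p\ge2$ when $\G$ is generated by some coordinates of $B$ and the dependence of $f$ on the corresponding coordinates of $z$ is $\G$-adapted up to an integrable error. We also show that it is false in general, even for such $\G$ and bounded, uniformly separated barriers.

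Lastly, we allow $K^+$ and $K^-$ to use different information. The lower constraint is imposed given $\G^1$ and the upper one given $\G^2$, with no relation between the two subfiltrations. A pathwise lower bound combined with an upper bound in mean is a special case. There is then no single filtration in which to set up the Dynkin game used in \cite{Li}. Theorem \ref{two} gives existence and uniqueness for square integrable data under an interior condition on the barriers, with $Y$ bounded in $L^2$ and $K^\pm$ integrable. We identify the solution as a zero of a nonnegative convex functional. This idea goes back to Brezis and Ekeland \cite{BE}, and was applied to multivalued BSDEs in \cite{RR}. All constraints in this paper are linear; the nonlinear ones proposed in \cite[Remark 3.10]{Li} are not considered.

Section 2 contains the preliminaries and the variation estimate. Section 3 proves the main theorem, Section 4 deals with separated barriers without the energy condition, and Section 5 treats two subfiltrations.

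\section{Reflected equations in a general subfiltration}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\F=\{\cF_t\}$. A subfiltration $\G$ is any nondecreasing family of $\sigma$-fields $\cG_t\subset\cF_t$, completed by the null sets. Its right-continuous version is $\G_+=\{\cG_{t+}\}$, with $\cG_{T+}=\cG_T$. A continuous process starting from $0$ is $\G$-adapted if and only if it is $\G_+$-adapted. In Sections 2--4, stopping times, martingales and predictability refer to $\G_+$ unless $\F$ is mentioned. A \emph{chain} is a nondecreasing sequence of stopping times that a.s.\ equals $T$ from some index on.

We write $X^*=\sup_{t\le T}|X_t|$. The variation of $V$ on $[s,t]$ is $\Var_{s,t}V$, and $\Var_tV=\Var_{0,t}V$. We use the following spaces.
\begin{itemize}
\item $\cS^q$: continuous $\F$-adapted processes with $X^*\in L^q$.
\item $\cH^q$: $\F$-progressive processes with $(\int_0^T|Z_t|^2dt)^{1/2}\in L^q$. For $\cH^0$ the integral is only required to be finite a.s.
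\item $\mathcal A_\G$: continuous nondecreasing $\G$-adapted processes starting from $0$.
\item $\BV_\G=\mathcal A_\G-\mathcal A_\G$, and $\BV^q_\G=\{K\in\BV_\G:\Var_TK\in L^q\}$, with norm $\|\Var_TK\|_q$.
\end{itemize}
In Sections 2--4, $K^+$ and $K^-$ denote the Jordan components of $K$. The following facts are standard; see \cite[Chapter VI]{DM}.
\begin{itemize}
\item[(P1)] The optional projection $\bar X$ of $X\in\cS^1$ is c\`adl\`ag, and $\bar X_{\rho-}=\E[\bar X_\rho|\cG_{\rho-}]$ at predictable times $\rho>0$. We have $\E\int_0^TXdA=\E\int_0^T\bar XdA$ for bounded $A\in\mathcal A_\G$, and $\|\bar X^*\|_q\le\frac q{q-1}\|X^*\|_q$ for $q>1$.
\item[(P2)] (Garsia--Neveu) If $A\in\mathcal A_\G$, $\zeta\ge0$ and $\E[A_T-A_\rho|\cG_{\rho+}]\le\E[\zeta|\cG_{\rho+}]$ for all stopping times $\rho$, then $\|A_T\|_q\le q\|\zeta\|_q$ for $q\ge1$.
\item[(P3)] Let $V\in\BV_\F$ have integrable variation up to each time $\tau_m$ of a chain. Its dual predictable projection $V^\G$ belongs to $\BV_\G$, and $\|\Var_{\sigma,\tau}V^\G\|_q\le q\|\Var_{\sigma,\tau}V\|_q$ for $q\ge1$ and stopping times $\sigma\le\tau$. If $X\in\cS^1$ and $X+V$ is an $\F$-local martingale, then $\bar X+V^\G$ is a local martingale. Indeed, $\E[\bar X_\rho+V^\G_\rho]=\E[X_\rho+V_\rho]=X_0$ for all stopping times $\rho\le\tau_m$.
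\end{itemize}

By the tower property and the $L^1$-continuity of $X$, we have $\bar X\ge0$ if and only if $\E[X_t|\cG_t]\ge0$ for every $t$. Moreover, $\bar X_t=\E[X_t|\cG_t]$ a.s.\ outside a countable set of times. We therefore use $\bar X$ as the version of the conditional expectation in integrals against continuous processes.

Fix $p>1$ and $L,U\in\cS^p$ with $\bar L\le\bar U$.

\begin{definition}
Let $C\in\BV_\G$, and let $\eta$ be $\cG_T$-measurable with $\bar L_T\le\eta\le\bar U_T$. A solution of $\mathrm R(\eta,C)$ consists of a c\`adl\`ag $\G_+$-adapted process $y$ and a process $K\in\BV_\G$ such that $y+C+K$ is a local martingale and
\[
y_T=\eta,\qquad\bar L\le y\le\bar U,\qquad\int_0^T(y-\bar L)dK^+=\int_0^T(\bar U-y)dK^-=0.
\]
\end{definition}

If $J$ lies between $\bar L$ and $\bar U$, then $(y-J)dK\le0$ as a measure. In particular, two solutions satisfy $(y^1-y^2)d(K^1-K^2)\le0$. The next lemma turns this sign into a bound on the variation.

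\begin{lemma}\label{TV}
Let $D$ be c\`adl\`ag with $D^*\in L^1$, and let $C,H\in\BV_\G$ be such that $M=D+C+H$ is a local martingale. Let $\sigma\le\tau$ be stopping times, and suppose that $D\,dH\le0$ on $[\sigma,\tau]$. Put $\zeta=|D_\tau|+\Var_{\sigma,\tau}C$. Then
\[
\|\Var_{\sigma,\tau}H\|_q\le q\|\zeta\|_q\quad(q\ge1),\qquad
\Big\|\sup_{[\sigma,\tau]}|D|\Big\|_q\le\frac q{q-1}\|\zeta\|_q\quad(q>1).
\]
\end{lemma}

\begin{proof}
Write $dH=h\,d\Var H$, with $h$ predictable and $|h|=1$. Set $s_t=\sgn D_{t-}$ if $D_{t-}\ne0$, and $s_t=-h_t$ otherwise. The Meyer--Tanaka inequality $d|D|\ge\sgn(D_-)dD$ holds with either convention $\sgn0=\pm1$. Using one convention on $\{h=1\}$ and the other on $\{h=-1\}$, we get $d|D|\ge s\,dD$. Since $H$ is continuous and $D\,dH\le0$, we have $s\,dH=-d\Var H$ on $[\sigma,\tau]$. On this interval, therefore,
\[
d|D|\ge s\,dM-d\Var C+d\Var H.
\]
Stop when $\Var C+\Var H$ reaches $m$. The stopped $M$ has an integrable supremum, so the stopped $\int s\,dM$ is a martingale by Davis' inequality. Take conditional expectations and let $m\to\infty$. For every stopping time $\rho$ between $\sigma$ and $\tau$ this gives
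\[
|D_\rho|+\E[\Var_{\rho,\tau}H|\cG_{\rho+}]\le\E[\zeta|\cG_{\rho+}].
\]
Now apply (P2) and Doob's inequality.
\end{proof}

We use the zero-driver case of \cite[Theorem 2.7]{K18}, which extends \cite[Theorem 4.2]{K15}.

\begin{theorem}\label{Klim}
On a filtered space satisfying the usual conditions, let $l\le u$ be c\`adl\`ag adapted processes of class (D) with a special semimartingale between them. Let $\eta$ be a terminal value with $l_T\le\eta\le u_T$. Then there are a c\`adl\`ag adapted process $y$ and a predictable finite variation process $K$, $K_0=0$, such that $y+K$ is a local martingale, $y_T=\eta$, $l\le y\le u$ and
$\int_0^T(y_--l_-)dK^+=\int_0^T(u_--y_-)dK^-=0$.
\end{theorem}

\begin{proposition}\label{proj}
If a special semimartingale lies between $\bar L$ and $\bar U$, then every problem $\mathrm R(\eta,C)$ has a solution.
\end{proposition}

\begin{proof}
Suppose first that $\Var_TC$ is bounded. Apply Theorem \ref{Klim} to $\bar L+C$, $\bar U+C$ and $\eta+C_T$, and subtract $C$ from the first component. It remains to check that $K$ is continuous. At a predictable time $\rho>0$ we have $\Delta K_\rho=y_{\rho-}-\E[y_\rho|\cG_{\rho-}]$. On $\{\Delta K_\rho>0\}$, (P1) gives
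\[
y_{\rho-}=\bar L_{\rho-}=\E[\bar L_\rho|\cG_{\rho-}]\le\E[y_\rho|\cG_{\rho-}],
\]
so this event is null. Negative jumps are excluded in the same way.

For general $C$, let $\tau_m=\inf\{t:\Var_tC\ge m\}\wedge T$, and let $(y^m,K^m)$ solve $\mathrm R(\eta,C_{\cdot\wedge\tau_m})$. For $n\ge m$, Lemma \ref{TV} yields
\[
\Big\|\sup_{[0,\tau_m]}|y^n-y^m|\Big\|_p+\|\Var_{\tau_m}(K^n-K^m)\|_p\le c\,\|(\bar U-\bar L)^*\one_{\{\tau_m<T\}}\|_p,
\]
and the right side tends to $0$. On each $[0,\tau_k]$, the processes $y^m$ thus converge uniformly and the $K^{m,\pm}$ converge in variation, with errors tending to $0$ in $L^p$. These convergences preserve the local martingale property, the constraints and the Skorokhod conditions. Since $\{\tau_k\}$ is a chain, the limit solves $\mathrm R(\eta,C)$.
\end{proof}

\section{Doubly conditional reflected BSDEs with finite energy}

We now consider the equation
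\begin{equation}\label{eq}
\begin{cases}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdB_s+K_T-K_t,\\
\E[L_t|\cG_t]\le\E[Y_t|\cG_t]\le\E[U_t|\cG_t],\quad t\in[0,T],\\
\int_0^T\E[Y_t-L_t|\cG_t]dK^+_t=\int_0^T\E[U_t-Y_t|\cG_t]dK^-_t=0,
\end{cases}
\end{equation}
for a fixed $p>1$ and under the following assumptions.
\begin{itemize}
\item[(H1)] $f(\cdot,y,z)$ is $\F$-progressive, $\int_0^T|f(t,0,0)|dt\in L^p$, and
$|f(t,y,z)-f(t,y',z')|\le\lambda(|y-y'|+|z-z'|)$.
\item[(H2)] $L,U\in\cS^p$ and $\bar L\le\bar U$.
\item[(H3)] $\xi\in L^p(\cF_T)$ and $\bar L_T\le\E[\xi|\cG_T]\le\bar U_T$.
\end{itemize}
A \emph{solution} is a triple $(Y,Z,K)\in\cS^p\times\cH^0\times\BV_\G$ satisfying \eqref{eq}. If some decomposition of $K$ into nondecreasing parts satisfies the Skorokhod conditions, then so does the Jordan decomposition. Hence, for $p=2$, this class contains the solutions considered in \cite{Li}.

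An $\F$-progressive process $g$ is called \emph{admissible} if $\int_0^{\tau_m}|g_t|dt\in L^p$ along some chain. We also consider \eqref{eq} with such a $g$ as driver. In that case (P3) shows that $(\bar Y,K)$ solves $\mathrm R(\E[\xi|\cG_T],(\int_0^\cdot g\,dt)^\G)$.

\begin{lemma}\label{loc}
Under (H1)--(H3), let $(Y,Z,K)$ be a solution and $\tau_m=\inf\{t:\Var_tK\ge m\}\wedge T$. Then $Z\one_{[0,\tau_m]}\in\cH^p$. In particular, $f(\cdot,Y,Z)$ is admissible.
\end{lemma}

\begin{proof}
We argue as in \cite[Lemma 3.1]{BDHPS}. Let $\rho\le\tau_m$ be an $\F$-stopping time for which $Q=\int_0^\rho|Z|^2dt$ is bounded, and put $\Xi=Y^*+m+\int_0^T|f(t,0,0)|dt$. It\^o's formula for $Y^2$ gives $Q\le c\,\Xi^2+4|\int_0^\rho YZdB|$. By the Burkholder--Davis--Gundy (BDG) inequality,
\[
\E Q^{p/2}\le c\,\E\Xi^p+c\,(\E\Xi^p)^{1/2}(\E Q^{p/2})^{1/2}.
\]
Thus $\E Q^{p/2}\le c\,\E\Xi^p$, and we let $\rho\uparrow\tau_m$.
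\end{proof}

For two solutions, hats denote differences. For stopping times $\sigma\le\tau$, set
\[
\mathcal N(\sigma,\tau)=\Big\|\sup_{[\sigma,\tau]}|\hat Y|\Big\|_p+\Big\|\Big(\int_\sigma^\tau|\hat Z|^2dt\Big)^{1/2}\Big\|_p+\|\Var_{\sigma,\tau}\hat K\|_p.
\]

\begin{lemma}
There is $c_p\ge1$, depending only on $p$, such that two solutions with admissible drivers $g^1,g^2$ and the same barriers satisfy
\begin{equation}\label{basic}
\mathcal N(\sigma,\tau)\le c_p\Big(\|\hat Y_\tau\|_p+\Big\|\int_\sigma^\tau|\hat g|dt\Big\|_p\Big).
\end{equation}
\end{lemma}

\begin{proof}
Assume that the right side is finite. The bound on $\hat K$ follows from (P3) and Lemma \ref{TV}, applied to $D=\bar Y^1-\bar Y^2$. By the equation, $\int_\sigma^\cdot\hat ZdB$ then has a $p$-integrable supremum on $[\sigma,\tau]$, so it is an $\F$-martingale there. Consequently, on $\{\sigma\le t\le\tau\}$,
\[
|\hat Y_t|\le\E\Big[|\hat Y_\tau|+\int_\sigma^\tau|\hat g|ds+\Var_{\sigma,\tau}\hat K\,\Big|\,\cF_t\Big].
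\]
Doob's inequality bounds $\hat Y$. The equation and the BDG inequality then bound $\hat Z$.
\end{proof}

For the rest of this section, fix $k$ with $c_p\lambda(T/k+\sqrt{T/k})\le1/4$, and put $t_j=jT/k$.

\begin{proposition}\label{stab}
Let $(Y^i,Z^i,K^i)$ be solutions with parameters $(\xi^i,f^i,L,U)$ satisfying (H1)--(H3), $i=1,2$. Put $\Theta=\int_0^T|f^1-f^2|(t,Y^2_t,Z^2_t)dt$. Then
\[
\|\hat Y\|_{\cS^p}+\|\hat Z\|_{\cH^p}+\|\Var_T\hat K\|_p\le c\,(\|\hat\xi\|_p+\|\Theta\|_p),
\]
where $c$ depends only on $p,\lambda,T$. In particular, \eqref{eq} has at most one solution.
\end{proposition}

\begin{proof}
Let $\tau_m$ be the minimum of the two stopping times in Lemma \ref{loc}. The numbers $x_j=\mathcal N(t_{j-1}\wedge\tau_m,t_j\wedge\tau_m)$, $1\le j\le k$, are finite. Put $x_{k+1}=\|\hat Y_{\tau_m}\|_p$. By \eqref{basic} and (H1),
\[
x_j\le c_px_{j+1}+\tfrac14x_j+c_p\|\Theta\|_p.
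\]
Backward induction gives $\mathcal N(0,\tau_m)\le c(\|\hat Y_{\tau_m}\|_p+\|\Theta\|_p)$. Let $m\to\infty$, using $\hat Y\in\cS^p$.
\end{proof}

The next result transfers solvability from one set of parameters to another. It requires no moments of $Z^0$ or $K^0$.

\begin{proposition}\label{transfer}
Assume (H1)--(H3). Let $(Y^0,Z^0,K^0)$ be a solution with barriers $L,U$, some terminal value $\xi^0$ and an admissible driver $g^0$. If $\int_0^T|f(t,Y^0_t,Z^0_t)-g^0_t|dt\in L^p$, then \eqref{eq} has a solution with $Z-Z^0\in\cH^p$ and $K-K^0\in\BV^p_\G$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Let $g$ be progressive with $\int_0^T|g-g^0|dt\in L^p$. The process $\bar Y^0$ is a special semimartingale between $\bar L$ and $\bar U$. Proposition \ref{proj} therefore gives a solution $(y,K)$ of $\mathrm R(\E[\xi|\cG_T],(\int_0^\cdot g\,dt)^\G)$. By Lemma \ref{TV}, $\hat K=K-K^0$ belongs to $\BV^p_\G$. Define $Y\in\cS^p$ by
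\[
Y_t=Y^0_t+\E\Big[\xi-\xi^0+\int_t^T(g-g^0)ds+\hat K_T-\hat K_t\,\Big|\,\cF_t\Big].
\]
The local martingale $y-\bar Y^0+(\int_0^\cdot(g-g^0)ds)^\G+\hat K$ has a $p$-integrable supremum. It is thus a martingale, and it follows that $\bar Y=y$. Martingale representation provides $Z\in Z^0+\cH^p$ such that $(Y,Z,K)$ is a solution with parameters $(\xi,g)$.

\textbf{Step 2.} By Step 1 we can define $(Y^{n+1},Z^{n+1},K^{n+1})$ inductively as a solution with parameters $(\xi,f(\cdot,Y^n,Z^n))$. Let $x^n_j$ be the quantity $\mathcal N(t_{j-1},t_j)$ for the iterates $n+1$ and $n$. These numbers are finite. For $n\ge1$, \eqref{basic} gives
\[
x^n_j\le c_px^n_{j+1}+\tfrac14x^{n-1}_j,\qquad x^n_{k+1}=0.
\]
Hence $S_n=\sum_{j=1}^k(2c_p)^jx^n_j$ satisfies $S_n\le\frac12S_n+\frac14S_{n-1}$, that is, $S_n\le\frac12S_{n-1}$. So $(Y^n-Y^0,Z^n-Z^0,K^n-K^0)$ converges in $\cS^p\times\cH^p\times\BV^p_\G$. Along a subsequence, a.s., $\bar Y^n$ converges uniformly and $K^{n,\pm}$ converge in variation. Every line of \eqref{eq} passes to the limit.
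\end{proof}

We now state the finite energy condition, together with a conditional form of the Mokobodzki condition.
\begin{itemize}
\item[(E$_p$)] There exist $I\in\cS^p$, $V\in\BV^p_\F$ and $A\in\BV_\G$ such that $I+V+A$ is an $\F$-martingale in $\cS^p$, $\bar L\le\bar I\le\bar U$, and
\[
\mathcal E:=\int_0^T(\bar I-\bar L)dA^++\int_0^T(\bar U-\bar I)dA^-\quad\text{satisfies}\quad\E[\mathcal E^{p/2}]<\infty.
\]
\item[(M$_p$)] Condition (E$_p$) holds with $A=0$.
\end{itemize}
In (E$_p$), each push of $A$ is weighted by the distance to the barrier at which it ought to take place.

\begin{remark}\label{weaker}
(i) The Mokobodzki condition of \cite{Li} requires $L\le H^1-H^2\le U$ for two nonnegative $\F$-supermartingales in $\cS^2$. By the Doob--Meyer decomposition, it implies (M$_2$).

(ii) Suppose that $U-L$ is bounded and that some $I\in\BV_\G$ lies between the barriers. Taking $A=-I$ and $V=0$, we see that a moment of order $p/2$ for $\Var_TI$ suffices for (E$_p$).

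(iii) Condition (E$_p$) is strictly weaker than (M$_p$), even for bounded barriers with $U-L=1$. We use a random number of oscillations, as in \cite[Example 3.1]{To}. Let $T=2$, let $\G$ be generated by $B^1$, and let $\nu\ge1$ be a $\cG_1$-measurable integer with $\E\nu=\infty$. With $\vartheta_t=2\pi\nu(t-1)^+$, put
\[
I_t=(-1)\vee(2\sin\vartheta_t)\wedge1,\qquad L_t=I_t-\big[0\vee(\tfrac12+\cos\vartheta_t)\wedge1\big],\qquad U_t=L_t+1.
\]
Then $I=L$ whenever $I$ decreases, and $I=U$ whenever $I$ increases. So (E$_p$) holds for every $p$, with $A=-I$, $V=0$ and $\mathcal E=0$. The solution for $\xi=0$, $f=0$ is $(I,0,-I)$, and $\Var_TI=4\nu\notin L^1$. By Theorem \ref{main} below, (M$_p$) fails for every $p>1$.
\end{remark}

\begin{proposition}\label{zero}
Under (H2), (H3) and (E$_p$), equation \eqref{eq} with $f=0$ has a solution with $Z\in\cH^p$.
\end{proposition}

\begin{proof}
Note that $A\in\cS^p$, and that $\bar I+V^\G+A$ is a local martingale by (P3). Proposition \ref{proj} gives a solution $(y,K)$ of $\mathrm R(\E[\xi|\cG_T],0)$. The main point is to show that $K\in\cS^p$.

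Put $D=y-\bar I$, so that $D^*\in L^p$ and $N=D+K-A-V^\G$ is a local martingale. We have
\[
D\,dK\le0,\qquad-D\,dA\le(\bar I-\bar L)dA^++(\bar U-\bar I)dA^-.
\]
Since $K$, $A$ and $V^\G$ are continuous, $[N]=[D]$, where brackets start from $0$. It\^o's formula for $D^2$ gives
\begin{equation}\label{energy}
[N]_t\le(D^*)^2+2\mathcal E+2D^*\Var_TV^\G+2\Big|\int_0^tD_-dN\Big|.
\end{equation}
As $N$ may jump, we cannot use the BDG inequality with exponent $p/2$ when $p<2$. Set instead $r_t=1+\sup_{s\le t}|D_s|$ and $\tilde N=\int_0^\cdot(D_-/r_-)dN$. Then $[\tilde N]\le[N]$, and integration by parts gives
\[
\Big|\int_0^tD_-dN\Big|=\Big|r_t\tilde N_t-\int_0^t\tilde Ndr\Big|\le2r_T\sup_{s\le t}|\tilde N_s|.
\]
Let $\tau_m=\inf\{t:\Var_tK\ge m\}\wedge T$ and $x_m=\|[N]_{\tau_m}^{1/2}\|_p$. This number is finite because $\sup_{[0,\tau_m]}|N|\in L^p$. Take square roots in \eqref{energy}, and use the Cauchy--Schwarz inequality and the BDG inequality with exponent $p$. We obtain
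\[
x_m\le c+2\|r_T\|_p^{1/2}\Big\|\sup_{[0,\tau_m]}|\tilde N|\Big\|_p^{1/2}\le c+c\sqrt{x_m},
\]
with $c$ independent of $m$. Therefore $N^*\in L^p$, and so $K\in\cS^p$.

It follows that $y+K$ is a martingale. The process $Y_t=\E[\xi+K_T|\cF_t]-K_t$ belongs to $\cS^p$ and satisfies $\bar Y=y$. The martingale representation of $\xi+K_T$ provides $Z\in\cH^p$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $p>1$, let $\G$ be any subfiltration, and let $L,U$ satisfy (H2). The following are equivalent.
\begin{itemize}
\item[(a)] Condition (E$_p$) holds.
\item[(b)] For some $(\xi,f)$ satisfying (H1) and (H3), equation \eqref{eq} has a solution in $\cS^p\times\cH^p\times\BV_\G$.
\item[(c)] For every $(\xi,f)$ satisfying (H1) and (H3), equation \eqref{eq} has a unique solution, and it belongs to $\cS^p\times\cH^p\times\BV_\G$.
\end{itemize}
The equivalence remains true with (M$_p$) in place of (E$_p$) and $\BV^p_\G$ in place of $\BV_\G$.
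\end{theorem}

\begin{proof}
Assume (a), and let $(Y^0,Z^0,K^0)$ be given by Proposition \ref{zero}. Then $\int_0^T|f(t,Y^0_t,Z^0_t)|dt\in L^p$, so Proposition \ref{transfer} gives a solution with $Z\in\cH^p$. It is unique by Proposition \ref{stab}. This proves (c). The choice $\xi=L_T$, $f=0$ shows that (c) implies (b). Given (b), condition (E$_p$) holds with $I=Y$, $V=\int_0^\cdot f(s,Y_s,Z_s)ds$, $A=K$ and $\mathcal E=0$.

If in addition $K\in\BV^p_\G$, we can include $K$ in $V$ and obtain (M$_p$). Conversely, assume (M$_p$) and let $(Y,Z,K)$ be the solution in (c). Lemma \ref{TV}, with $D=\bar Y-\bar I$, $H=K$ and $C=(\int_0^\cdot f(s,Y_s,Z_s)ds-V)^\G$, shows that $\Var_TK\in L^p$.
\end{proof}

By Remark \ref{weaker}(i), Theorem 3.9 of \cite{Li} is contained in the case $p=2$ of the last assertion.

\section{Separated barriers without the energy condition}

When (E$_p$) fails, there may still be a solution with $Z\notin\cH^p$. For pathwise reflection in a Brownian filtration, Hamad\`ene and Hassani \cite{HH} proved the following. Suppose that $L,U\in\cS^2$, $L<U$ on $[0,T]$, $L_T\le\xi\le U_T$, and $f$ is Lipschitz with $f(\cdot,0,0)\in\cH^2$. Then there is a solution in $\cS^2\times\cH^0\times\BV_\F$. Proposition \ref{transfer} extends this to a class of conditional problems.

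\begin{theorem}\label{sep}
Let $p\ge2$, and let $\G$ be generated by $B^1,\dots,B^\ell$, where $1\le\ell\le d$. Assume (H1)--(H3) and $\bar L<\bar U$ on $[0,T]$. Suppose that
\begin{equation}\label{observable}
|f(t,0,(z,0))-f^0(t,z)|\le\phi_t,\qquad z\in\mathbb R^\ell,
\end{equation}
where $\int_0^T\phi_tdt\in L^p$, and $f^0$ is $\G$-progressive and uniformly Lipschitz in $z$ with $f^0(t,0)=0$. Then \eqref{eq} has a unique solution in $\cS^p\times\cH^0\times\BV_\G$.
\end{theorem}

\begin{proof}
As $\G$ is a Brownian filtration, $\bar L$ and $\bar U$ are continuous by (P1). Apply the theorem of \cite{HH} in $\G$ to $(\E[\xi|\cG_T],f^0,\bar L,\bar U)$. The resulting $Y^0$ is $\G$-adapted and lies between $\bar L$ and $\bar U$, so $Y^0=\bar Y^0\in\cS^p$. After appending zero coordinates to $Z^0$, we have a solution of \eqref{eq} with parameters $(\E[\xi|\cG_T],f^0)$. Its driver process $g^0$ is admissible by Lemma \ref{loc}, and $|f(t,Y^0_t,Z^0_t)-g^0_t|\le\lambda|Y^0_t|+\phi_t$. Propositions \ref{transfer} and \ref{stab} conclude the proof.
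\end{proof}

The next theorem shows that \eqref{observable} cannot be omitted. Its data satisfy every hypothesis of \cite[Theorem 3.9]{Li} except the Mokobodzki condition.

\begin{theorem}\label{counter}
Let $d=2$ and $T=2$, and let $\G$ be generated by $B^1$. Put $\varepsilon=\sgn B^2_1$, $\xi=0$ and $f(t,y,z)=\varepsilon|z^1|\one_{\{t>1\}}$, where $z^1$ is the first coordinate of $z$. There are bounded continuous $\G$-adapted barriers, with $U-L\ge1/2$ and $L_T<0<U_T$, such that \eqref{eq} has no solution in $\cS^p\times\cH^0\times\BV_\G$ for any $p>1$.
\end{theorem}

\begin{proof}
Let $\nu\ge1$ be a $\cG_1$-measurable integer with $\E\sqrt\nu=\infty$. Set $(L,U)=(-2,2)$ on $[0,1]$. On $\Gamma_n=\{\nu=n\}$, put $h=1/(3n)$ and divide $[1,2]$ into $n$ blocks $[a,a+3h]$. For each block let
\[
\theta=\sin\big((B^1_{a+h}-B^1_a)/\sqrt h\big),\qquad b=a+2h.
\]
Let $(L,U)$ equal $(-2,2)$ on $[a,a+h]$ and at $a+3h$, and equal $(\theta-\frac14,\theta+\frac14)$ at $b$. Interpolate linearly in between. Suppose that $(Y,Z,K)$ is a solution.

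\textbf{Step 1.} Take $\tau_m$ from Lemma \ref{loc}, and multiply the equation on $[1,\tau_m\vee1]$ by $\varepsilon$. The stochastic integral has zero mean since $\varepsilon$ is $\cF_1$-measurable. The reflection term has zero mean since $\varepsilon$ is centered and independent of $\cG_T$. Letting $m\to\infty$, we get
\begin{equation}\label{finite}
\E\int_1^2|Z^1_t|dt\le2\E Y^*<\infty.
\end{equation}

\textbf{Step 2.} Fix $n$ and one of its blocks, and put $e_{n,a}=\E[\one_{\Gamma_n}\int_a^b|Z^1_t|dt]$. On $\Gamma_n$ we have $|\bar Y_b-\theta|\le\frac14$. Hence, on $\Gamma_n\times[a,b]$, the martingale $J_t=\E[\bar Y_b|\cG_t]$ lies between the barriers. Apply Lemma \ref{TV} with $q=1$, $D=\bar Y-J$, $H=K$, $\tau=b$ and $\sigma=a\one_{\Gamma_n}+b\one_{\Gamma_n^c}$. Since $D_b=0$, this and (P3) give
\[
\E[\one_{\Gamma_n}\Var_{a,b}K]\le e_{n,a}.
\]
By the equation, $M=\one_{\Gamma_n}\int_a^\cdot ZdB$ then has an integrable supremum on $[a,b]$.

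We can write $\theta=\int_a^b\psi\,dB^1$ with $|\psi|\le h^{-1/2}$. The $\F$-local martingale $\E[\theta|\cF_t]M_t-\one_{\Gamma_n}\int_a^t\psi Z^1ds$ is dominated on $[a,b]$ by an integrable variable. Thus $\E[\theta M_b]\le h^{-1/2}e_{n,a}$. Put $\gamma=\E\theta^2-\frac14=\frac14-\frac12e^{-2}>0$. Since $\theta$ is centered, $\cG_b$-measurable and independent of $\cF_a$,
\[
\gamma\P(\Gamma_n)\le\E[\one_{\Gamma_n}\theta\bar Y_b]=\E[\one_{\Gamma_n}\theta(Y_b-Y_a)]\le(2+h^{-1/2})e_{n,a}\le3\sqrt{3n}\,e_{n,a}.
\]
Summing over the $n$ blocks and then over $n$ gives $\E\int_1^2|Z^1_t|dt\ge\gamma\E\sqrt\nu/(3\sqrt3)=\infty$. This contradicts \eqref{finite}.
\end{proof}

\section{Reflection under asymmetric information}

Let $\G^1$ and $\G^2$ be any two subfiltrations, and let $\Pi^i$ denote the optional projection onto $\G^i_+$. Consider
\begin{equation}\label{eq2}
\begin{cases}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdB_s+K_T-K_t,\\
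\E[Y_t-L_t|\cG^1_t]\ge0,\quad\E[U_t-Y_t|\cG^2_t]\ge0,\quad t\in[0,T],\\
K=K^+-K^-,\quad K^+\in\mathcal A_{\G^1},\quad K^-\in\mathcal A_{\G^2},\\
\int_0^T\Pi^1(Y-L)dK^+=\int_0^T\Pi^2(U-Y)dK^-=0.
\end{cases}
\end{equation}
Here $K^+$ and $K^-$ are allowed to act simultaneously. In this section, a \emph{solution} is a quadruple $(Y,Z,K^+,K^-)$ satisfying \eqref{eq2} with
\begin{equation}\label{class}
Y\in\cS^1,\qquad\sup_{t\le T}\E Y_t^2<\infty,\qquad Z\in\cH^2.
\end{equation}
We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] $f$ is progressive and $\lambda$-Lipschitz as in (H1), with $f(\cdot,0,0)\in\cH^2$. The terminal value $\xi\in L^2(\cF_T)$ satisfies $\E[\xi-L_T|\cG^1_T]\ge0$ and $\E[U_T-\xi|\cG^2_T]\ge0$.
\item[(A2)] $L,U\in\cS^2$. There are constants $\delta,c_0>0$ and a process $I_t=I_0+\int_0^tb\,ds+\int_0^tv\,dB$, with $b,v\in\cH^2$, such that both $w=I-L$ and $w=U-I$ satisfy
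\[
w_t\ge\delta,\qquad\E\Big[\sup_{s\in[t,T]}w_s\,\Big|\,\cF_t\Big]\le c_0w_t,\qquad t\in[0,T].
\]
\end{itemize}
The second inequality follows from the first when $U-L$ is bounded. It also holds for unbounded distances such as $w=1+|B|$. Replacing $(Y,Z)$ by $(Y-I,Z-v)$ and $f$ by $f(t,y+I_t,z+v_t)+b_t$, we may assume that $I=0$. Thus $L\le-\delta$ and $U\ge\delta$.

We first take a driver $g\in\cH^2$ that does not depend on $(y,z)$. For nondecreasing processes $K^\pm$ with difference $K$, define
\begin{align*}
\Lambda_t&=\E\int_t^T(-L)dK^++\E\int_t^TUdK^-,\\
q_t&=\E\Big[\xi(K_T-K_t)+\int_t^T(K_s-K_t)g_sds+\tfrac12(K_T-K_t)^2\Big].
\end{align*}
The integrals in $\Lambda_t$ are Riemann--Stieltjes integrals, so a jump at $0+$ is counted in $\Lambda_0$.

\begin{definition}
A pair of nondecreasing processes $(K^+,K^-)$ is called feasible for $(\xi,g)$ if the following conditions hold.
\begin{itemize}
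\item[(1)] $K^+$ and $K^-$ vanish at $0$, are right-continuous on $(0,T)$, and are adapted to $\G^1_+$ and $\G^2_+$ respectively.
\item[(2)] $\sup_t\E K_t^2<\infty$ and $\Lambda_0<\infty$.
\item[(3)] For $t\in(0,T]$, the variable $Y_t=\E[\xi+\int_t^Tg\,ds+K_T-K_t|\cF_t]$ satisfies
\[
\alpha^+_t:=\E[Y_t-L_t|\cG^1_{t+}]\ge0,\qquad\alpha^-_t:=\E[U_t-Y_t|\cG^2_{t+}]\ge0.
\]
\end{itemize}
\end{definition}

We will show that $q_0+\Lambda_0$ is nonnegative on feasible pairs and vanishes exactly at solutions. The difficulty is that only the difference of $K^+$ and $K^-$ is known to be square integrable. We handle this by truncating both at the same level, using
\begin{equation}\label{trunc}
|x\wedge m-y\wedge m|\le|x-y|.
\end{equation}

\begin{lemma}\label{lower}
Let $(K^+,K^-)$ be feasible. For a partition $t=s_0<\dots<s_n=T$, let $\Delta_j$ and $\Delta^\pm_j$ be the increments of $K$ and $K^\pm$ between $s_{j-1}$ and $s_j$. As the mesh tends to $0$,
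\begin{equation}\label{identity}
\E\sum_j\Big(\tfrac12\Delta_j^2+\alpha^+_{s_j}\Delta^+_j+\alpha^-_{s_j}\Delta^-_j\Big)\longrightarrow q_t+\Lambda_t.
\end{equation}
In particular, $q_t+\Lambda_t\ge0$.
\end{lemma}

\begin{proof}
Multiply $\alpha^\pm_{s_j}$ by $\Delta_j^\pm\wedge m$, add, and take expectations. Letting $m\to\infty$, by \eqref{trunc} and by dominated and monotone convergence, we get
\[
\E[\alpha^+_{s_j}\Delta^+_j+\alpha^-_{s_j}\Delta^-_j]=\E[Y_{s_j}\Delta_j]+\E[-L_{s_j}\Delta^+_j+U_{s_j}\Delta^-_j].
\]
Let $\kappa^n_s=K_{s_j}-K_t$ for $s\in[s_j,s_{j+1})$. By the definition of $Y$,
\[
\sum_j\E[Y_{s_j}\Delta_j]=\E\Big[\xi(K_T-K_t)+\int_t^T\kappa^n_sg_sds+\tfrac12(K_T-K_t)^2-\tfrac12\sum_j\Delta_j^2\Big].
\]
The processes $\kappa^n$ are bounded in $L^2(ds\otimes d\P)$ and converge a.e.\ to $K-K_t$, so they converge weakly.

The sums $\sum_j(-L_{s_j})\Delta^+_j$ converge a.s.\ to $\int_t^T(-L)dK^+$. They are dominated by $\int_0^T\sup_{r\ge s}(-L_r)dK^+_s$. By $\F$-optional projection and (A2), this variable has expectation at most $c_0\Lambda_0$. The same argument applies to $U$ and $K^-$, and \eqref{identity} follows.
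\end{proof}

\begin{lemma}\label{upper}
For a solution of \eqref{eq2} with driver $g$, the pair $(K^+,K^-)$ is feasible and $q_t+\Lambda_t=0$ for all $t$.
\end{lemma}

\begin{proof}
The equation and \eqref{class} give $\sup_s\E K_s^2<\infty$. On $[t,T]$, put $\kappa^\pm=K^\pm-K^\pm_t$ and $\Psi^\pm=\kappa^\pm\wedge m$. Let $\kappa=\kappa^+-\kappa^-$ and $\Psi=\Psi^+-\Psi^-$. We have $\Psi\ge0$ where $\kappa^+\ge m$, and $\Psi\le0$ where $\kappa^-\ge m$. Therefore
\[
\int_t^T\Psi\,dK=\tfrac12\Psi_T^2+\int_t^T\Psi\,d(\kappa^+-\Psi^+)-\int_t^T\Psi\,d(\kappa^--\Psi^-)\ge\tfrac12\Psi_T^2.
\]
Since $\Psi^\pm$ are bounded, (P1), the Skorokhod conditions and integration by parts give
\begin{align*}
\E\int_t^T(L\,d\Psi^+-U\,d\Psi^-)=\E\int_t^TYd\Psi
&=\E\Big[\xi\Psi_T+\int_t^T\Psi g\,ds+\int_t^T\Psi\,dK\Big]\\
&\ge\E\Big[\xi\Psi_T+\int_t^T\Psi g\,ds+\tfrac12\Psi_T^2\Big].
\end{align*}
Let $m\to\infty$, using $|\Psi|\le|\kappa|$. We obtain $\Lambda_t\le-q_t<\infty$. So the pair is feasible, and Lemma \ref{lower} gives the reverse inequality.
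\end{proof}

Suppose that the first line of \eqref{eq2} holds with driver $g$, together with \eqref{class}. It\^o's formula for $(Y+K-K_t)^2$ on $[t,T]$ then gives
\begin{equation}\label{ito}
2q_t=\E Y_t^2+\E\int_t^T|Z|^2ds-\E\xi^2-2\E\int_t^TYg\,ds.
\end{equation}

\begin{proposition}
Two solutions of \eqref{eq2} with parameters $(\xi^1,g^1)$ and $(\xi^2,g^2)$ satisfy
\begin{equation}\label{mono}
\E\hat Y_t^2+\E\int_t^T|\hat Z|^2ds\le\E\hat\xi^2+2\E\int_t^T\hat Y\hat g\,ds,\qquad t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
The functional $q_t$ is a quadratic form in $(\xi,g,K)$, and $\Lambda_t$ is linear in $(K^+,K^-)$. The average of the two pairs is feasible for the averaged parameters. By Lemma \ref{upper} and the parallelogram identity, $q_t+\Lambda_t$ takes the value $-\frac14q_t(\hat\xi,\hat g,\hat K)$ at this average. Lemma \ref{lower} gives $q_t(\hat\xi,\hat g,\hat K)\le0$. By \eqref{ito}, this is \eqref{mono}.
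\end{proof}

\begin{proposition}\label{const}
For every driver $g\in\cH^2$, equation \eqref{eq2} has a solution.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We penalize the constraints. Let $(Y^n,Z^n)\in\cS^2\times\cH^2$ solve the first line of \eqref{eq2} with
\[
K^{n,\pm}=n\int_0^\cdot\pi^{n,\pm}ds,\qquad\pi^{n,+}=(\Pi^1(Y^n-L))^-,\qquad\pi^{n,-}=(\Pi^2(U-Y^n))^-.
\]
Conditional expectations are contractions in $L^2$, so the usual fixed point argument for Lipschitz BSDEs yields this solution; compare \cite{L25}. By It\^o's formula and \eqref{ito}, $q_t(K^n)=\E\int_t^TY^ndK^n$. Conditioning inside the integral, we find
\begin{equation}\label{pen}
(q_t+\Lambda_t)(K^{n,+},K^{n,-})+n\E\int_t^T\big(|\pi^{n,+}|^2+|\pi^{n,-}|^2\big)ds=0.
\end{equation}
Combining \eqref{ito}, \eqref{pen} and Gronwall's lemma gives
\begin{equation}\label{bounds}
\sup_t\E|Y^n_t|^2+\|Z^n\|^2_{\cH^2}+\delta\,\E[K^{n,+}_T+K^{n,-}_T]+n\|\pi^{n,+}\|^2_{\cH^2}+n\|\pi^{n,-}\|^2_{\cH^2}\le c.
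\end{equation}
By the equation, we also have $\sup_{n,t}\E|K^n_t|^2<\infty$.

\textbf{Step 2.} We extract a limit, following the compactness argument of \cite{Ka}. Koml\'os' theorem \cite{Ko} states that an $L^1$-bounded sequence has a subsequence all of whose further subsequences converge a.s.\ in the Ces\`aro sense to one integrable limit. Let $\mathcal D\subset(0,T]$ be countable and dense, with $T\in\mathcal D$. A diagonal argument gives a subsequence whose Ces\`aro means $\tilde K^{n,\pm}_r$ converge a.s.\ to limits $k^\pm_r$ for all $r\in\mathcal D$. Define
\[
K^\pm_0=0,\qquad K^\pm_t=\inf_{r\in\mathcal D,\,r>t}k^\pm_r\quad(0<t<T),\qquad K^\pm_T=k^\pm_T.
\]
These processes satisfy condition (1) of feasibility. Almost surely, $d\tilde K^{n,\pm}\to dK^\pm$ weakly as measures on $[0,T]$. Moreover, $\tilde K^n_t\to K_t$ a.s.\ for $t=T$ and for all $t$ outside a countable set. By the $L^2$ bound, this convergence also holds in $L^1$ and weakly in $L^2$. Likewise, $\tilde K^n\to K$ weakly in $\cH^2$.

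The functional $q_0+\Lambda_0$ is convex in the pair. By \eqref{pen}, it is nonpositive at the Ces\`aro means. Weak convergence and Fatou's lemma now give condition (2) and
\begin{equation}\label{nonpos}
(q_0+\Lambda_0)(K^+,K^-)\le0.
\end{equation}

The corresponding means $\tilde Y^n_t$ converge to $Y_t$ in $L^1$ for a.e.\ $t$. By \eqref{bounds}, $\pi^{n,\pm}\to0$ in $\cH^2$. Convexity of $x\mapsto x^-$ and Fatou's lemma show that condition (3) holds for a.e.\ $t$. It extends to all $t\in(0,T)$ by the tower property, because $Y$ is right-continuous in $L^1$ there. At $t=T$ it holds by (A1). So $(K^+,K^-)$ is feasible.

\textbf{Step 3.} We prove continuity and the Skorokhod conditions. By \eqref{nonpos}, the limit in \eqref{identity} for $t=0$ is zero. In particular, $\E\sum_j\Delta_j^2\to0$. Any jump of $K$, including one at $0+$, would keep $\sum_j\Delta_j^2$ away from zero. By Fatou's lemma, $K$ is continuous.

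Thus $K^+$ and $K^-$ have the same pure jump part $J$. The pair $(K^+-J,K^--J)$ is feasible with the same difference $K$. At this pair, $q_0+\Lambda_0$ equals $-\E\int_0^T(U-L)dJ$. Lemma \ref{lower} forces $J=0$. Hence $K^+\in\mathcal A_{\G^1}$ and $K^-\in\mathcal A_{\G^2}$.

Since $K^\pm_T\in L^1$, the process $Y$ has a version in $\cS^1$. Martingale representation of $\xi+\int_0^Tg\,ds+K_T$ gives $Z\in\cH^2$, and \eqref{class} holds. The processes $\Pi^1(Y-L)$ and $\Pi^2(U-Y)$ are right-continuous versions of $\alpha^+$ and $\alpha^-$, so they are nonnegative on $[0,T]$. Finally, Fatou's lemma in \eqref{identity} gives
\[
\E\int_0^T\Pi^1(Y-L)dK^++\E\int_0^T\Pi^2(U-Y)dK^-=0.
\]
These are the Skorokhod conditions.
\end{proof}

\begin{theorem}\label{two}
Let $\G^1,\G^2$ be arbitrary subfiltrations. Under (A1) and (A2), equation \eqref{eq2} has a unique solution $(Y,Z,K^+,K^-)$ in the class \eqref{class}. Moreover, $K^+_T$ and $K^-_T$ are integrable.
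\end{theorem}

\begin{proof}
For $(y,z)\in\cH^2\times\cH^2$, let $\Phi(y,z)=(Y,Z)$ be given by Proposition \ref{const} with $g=f(\cdot,y,z)$. This map is well defined by \eqref{mono}. Put $\beta=4\lambda^2+1$. For two inputs, integrate \eqref{mono} against $\beta e^{\beta t}dt$ and add \eqref{mono} at $t=0$. This gives
\[
\E\int_0^Te^{\beta t}(\beta\hat Y^2+|\hat Z|^2)dt\le2\E\int_0^Te^{\beta t}\hat Y\hat g\,dt\le\E\int_0^Te^{\beta t}\Big(4\lambda^2\hat Y^2+\tfrac12(\hat y^2+|\hat z|^2)\Big)dt.
\]
So $\Phi$ is a contraction for the weighted norm. Its fixed point gives a solution, and $(Y,Z,K)$ is unique. By Lemma \ref{upper}, $\delta\,\E[K^+_T+K^-_T]\le\Lambda_0<\infty$.

It remains to prove that $K^+$ and $K^-$ are separately unique. For two solutions we have $\hat K^+=\hat K^-$, so $R=1\wedge\Var\hat K^+$ belongs to $\mathcal A_{\G^1}\cap\mathcal A_{\G^2}$. The measure $dR$ is dominated both by $dK^{1,+}+dK^{2,+}$ and by $dK^{1,-}+dK^{2,-}$. By (P1) and the Skorokhod conditions,
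\[
\E\int_0^T(Y-L)dR=\E\int_0^T(U-Y)dR=0.
\]
Adding these identities and using $U-L\ge2\delta$, we get $R=0$.
\end{proof}

\begin{remark}
Unlike in Theorem \ref{main}, separation of the barriers cannot simply be dropped here. Let $\G^1=\F$, let $\G^2$ be trivial, and take $L_t=U_t=\int_0^t|B_s|ds$, $\xi=L_T$ and $f=0$. The constraints force $Y=L$. Hence $Z=0$ and $K^-_T\ge\int_0^T|B_s|ds$, which is impossible because $K^-_T$ is deterministic.
\end{remark}

\end{document}
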